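# The Optimal Convex Hole for the First Normalized Steklov Eigenvalue of a Disk Is an Equilateral Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex hole should be cut from the unit disk in order to maximize the product of the first nontrivial Steklov eigenvalue and the total boundary length. We prove that every maximizer is an equilateral triangle centered at the origin. The proof combines a weighted form of Clunie's coefficient method with a transplantation of eigenfunctions.

## 1 Introduction

The classical isoperimetric problems for low eigenvalues have round solutions. The disk is optimal in the Faber–Krahn inequality for the Dirichlet problem and in the Szegő–Weinberger inequality for the Neumann problem. The Steklov problem is
$$\Delta u=0\ \text{ in }\Omega,\qquad \partial_nu=\lambda u\ \text{ on }\partial\Omega,$$
and its first nontrivial eigenvalue is
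$$\lambda_1(\Omega)=\min\Big\{\frac{\int_\Omega|\nabla u|^2}{\int_{\partial\Omega}u^2}:\ u\in H^1(\Omega),\ \int_{\partial\Omega}u=0\Big\}.$$
Weinstock [14] proved that the disk maximizes $\lambda_1(\Omega)|\partial\Omega|$ among simply connected planar domains.

A hole can raise this product above $2\pi$. Among concentric annuli $\mathbb D\setminus\overline{B(0,\epsilon)}$ the largest value is about $6.8064$, reached at $\epsilon_0\approx0.146721$. Girouard and Polterovich [7] suggested that this annulus is the best doubly connected planar domain. Rodriguez Quiñones [12] kept the outer circle fixed and deformed the hole. He showed that every concentric annulus is critical when the perimeter of the hole is prescribed, and that the annulus with inner radius $\epsilon_0$ is critical without this constraint (see also [13]). Ftouhi [6] proved that a circular hole is best placed at the center.

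For arbitrary holes the conjecture is false. Building on Bucur and Nahon [2], Karpukhin and Lagacé [8] showed that rapidly oscillating holes approach the Fraser–Schoen bound for annuli [5], which is about $10.47$. Convexity excludes such oscillations, and it is the hypothesis under which Weinstock's inequality holds in higher dimensions [1]. It is therefore natural to ask for the best *convex* hole.

Let $\mathcal K$ be the class of compact convex sets $K\subset\mathbb D$ with nonempty interior. We write
$$|\partial K|=2\pi m,\qquad \lambda(K)=\lambda_1(\mathbb D\setminus K),\qquad J(K)=2\pi(1+m)\lambda(K).$$
Let $T_m$ be the equilateral triangle of perimeter $2\pi m$ with center $0$ and a vertex on the positive real axis. We prove two statements.

* For every $m\le1/5$, the rotations of $T_m$ are the only maximizers of $\lambda$ among convex holes of perimeter $2\pi m$ (Theorem 1).
* The functional $J$ attains its maximum on $\mathcal K$, every maximizer is a rotation of some $T_m$, and $6.90<\max J<6.91$ (Theorem 2).

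Convexity constraints are known to produce polygonal optimizers in other problems [9], and regular polygons are optimal in Weinstock's problem when the number of sides is bounded [3]. Here the competitors need be neither polygonal nor symmetric.

Section 2 contains a sharp estimate, with remainder, for the exterior conformal map of a convex set. Section 3 applies it to the eigenvalue and ends with the two theorems. Section 4 gives some numerical values. All constants in the proofs can be checked by hand.

## 2 Exterior Maps of Convex Sets

Let
$$f=x+cF,\qquad F(\zeta)=\zeta+b\zeta^{-1}+\cdots,\qquad c>0,$$
map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus K$. Then $x\in K$. Put $\beta=|b|$ and $\ell=m/c$. We write $[h]_j$ for the $j$-th coefficient of a Laurent series $h$.

Convexity means that $\operatorname{Re}(1+\zeta f''/f')>0$ [11]. By the Herglotz formula, there is a probability measure $\mu$ on the unit circle such that
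$$F'(1/w)=g(w)^2,\qquad g(w)=\exp\int\log(1-\eta w)\,d\mu(\eta)=\sum_{n\ge0} g_nw^n .$$
Its moments $\mu_n=\int\eta^nd\mu$ satisfy $\mu_1=0$ and $\mu_2=b$. Thus $g_1=0$, $g_2=-b/2$, $g_3=-\mu_3/3$, and $f$ is Lipschitz.

Let $\mathbb E$ denote the mean in $\theta$ with respect to arc length along $f(e^{i\theta})$. Its density is $p=|g(e^{-i\theta})|^2/\ell$, so for $k\geq0$
$$p_k:=\mathbb E\,e^{ik\theta}=\frac{\rho_k}{\ell},\qquad \rho_k=\sum_{n\ge0}g_{n+k}\bar g_n,\qquad \rho_0=\ell .$$
We set $p_{-k}=\bar p_k$.

We now follow Clunie [4]. Put
$$A=wg',\qquad X=w^2(g-wg'),$$
with coefficients $A_n=ng_n$ and $X_{n+2}=(1-n)g_n$. Since $\operatorname{Re}(wg'/g)<1/2$, the Schwarz lemma gives
$$A=\omega X,\qquad |\omega|\le1,\qquad \omega=\sum\omega_jw^j=-b-\mu_3w+\cdots .$$
Hence $\sum_{j\le n}|A_j|^2\le\sum_{j\le n}|X_j|^2$ for every $n$, and therefore
$$n|g_n|\le1,\qquad \sum_{n\ge2}(2n-1)|g_n|^2\le1,\qquad 1\le\ell\le1.3. \tag{2.1}$$
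The last bound follows from $5(\ell-1)\le1+2|g_2|^2$.

Quantities attached to the equilateral triangle carry an asterisk. We have
$$g_*=(1-w^3)^{1/3},\qquad \ell_*=\frac{\Gamma(5/3)}{\Gamma(4/3)^2}=1.132093\ldots$$
The coefficients of $F_*=\zeta+\frac13\zeta^{-2}+\cdots$ are nonnegative and satisfy $j[F_*]_{-j}\le\frac23$. Their sum is $R=F_*(1)=2\pi\ell_*/3^{3/2}<1.37$.

Let $I=3\mathbb Z\setminus\{0\}$. The density of the triangle is $p_*=1-\sum_{k\in I}q_ke^{ik\theta}$, where
$$q_{-k}=q_k,\qquad q_3=\frac14,\qquad \frac{q_{k+3}}{q_k}=\frac{k-1}{k+4}\quad(k>0).$$
For $k>0$ the sequence $q_k$ is convex, $kq_k$ decreases to $0$, and $k^2q_k$ increases. Since $p_*(0)=0$, we have $\sum_Iq_k=1$. Using $q_6=1/14$ and $q_9=1/28$, we find
$$\sum_I\frac{q_k}{|k+1|}\le\frac14,\qquad \sum_I\frac{|k|q_k}{|k+1|}\le1.08,\qquad \sum_I\frac{|k+2|q_k}{|k+1|}\le1. \tag{2.2}$$
The monotonicity properties make $q_k^{-1/2}$ subadditive, so $q_lq_{k-l}\le2q_k(q_l+q_{k-l})$. By (2.2) and the rearrangement inequality,
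$$\sum_{l\in I\setminus\{k\}}\frac{q_lq_{k-l}}{q_k|l+1|}\le1\qquad(k\in I). \tag{2.3}$$

### 2.1 A family of weights

For $k\ge0$ and $n\ge2$ define
$$Y_k(r)=\tfrac15\,{}_2F_1\big(\tfrac43,\tfrac{4-k}3;\tfrac83;1-r^3\big),\qquad \Lambda_{k,n}=\int_0^1r^{n-1}Y_k(r)\,dr,$$
$$\tau_{k,n}=\Lambda_{k,n}-\Lambda_{k,n+1},\qquad \tau_n=\tau_{0,n},\qquad \kappa_k=1-(k-1)\Lambda_{k,3}.$$

**Lemma 1.** *The weights have the following properties.*

(a) $n(n+k)\Lambda_{k,n}-(n-1)(n+k-1)\Lambda_{k,n+3}=1$, *and* $\Lambda_{k,n}=O(1/n)$.

(b) $\tau_2\le0.135$ *and* $0.047\le\tau_3\le0.054$. *For* $n\ge3$,
$$\frac{n+6}{5n(n+1)(n+2)}\le\tau_n\le\frac1{5(n-1)(n-2)}.$$

(c) $\tau_{1,2}\le0.12$, *and* $\tau_{k,2}\le0.1$ *for* $k\ge2$. *For* $n\ge3$ *we have* $0<\tau_{k,n}\le C_k\sqrt{\tau_n\tau_{n+k}}$, *where* $C_1=\sqrt2$, $C_2=1.3$, *and* $C_k=1+k/3$ *for* $k\ge3$.

(d) $0\le\kappa_k\le1$ *for* $k\ge1$, *and* $\kappa_2\ge0.9$.

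*Proof.* By Euler's integral, $5Y_k(r)$ is the mean of $(1-y+yr^3)^{(k-4)/3}$, where $y$ has the Beta$(\frac43,\frac43)$ distribution. So $Y_k$ is positive, decreasing in $k$ and log-convex in $k$, and $Y_4=1/5$.

Expand $1-2\log r$, $5Y_0$ and $r^{-2}$ in powers of $1-r^3$. All three series begin with the coefficients $1,\frac23$. Their subsequent coefficient ratios are, in the same order,
$$\frac j{j+1}\le\frac{(j+4/3)^2}{(j+1)(j+8/3)}\le\frac{j+2/3}{j+1}.$$
Consequently
$$3-2r\le5Y_0\le r^{-2},\qquad 5Y_2\le 5\sqrt{Y_0Y_4}\le r^{-1}. \tag{2.4}$$

(a) With $D=r\,d/dr$, the hypergeometric equation reads
$$D(D-k)Y_k=r^3(D+4)(D+4-k)Y_k.$$
Multiply by $r^{n-1}$ and integrate by parts. The boundary terms at $0$ vanish, since the exponents there are $0$ and $k$. Those at $1$ leave $5Y_k(1)=1$. The decay follows from (2.4).

(b) The bounds for $n\geq3$ follow from (2.4). Apply (a) with $k=0$, multiply by $|[g_*]_n|^2$ and sum over $n$. The sum telescopes to $\Lambda_{0,3}=\ell_*-1$. The bounds on $\tau_2$ and $\tau_3$ now follow from
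$$4\Lambda_{0,2}=1+\Lambda_{0,5},\qquad 16\Lambda_{0,4}=1+9\Lambda_{0,7},\qquad \frac1{5n}\le\Lambda_{0,n}\le\frac1{5(n-2)}.$$

(c) We have $\tau_{2,n}\le\frac1{5n(n-1)}$ and $\tau_{4,n}=\frac1{5n(n+1)}$. Log-convexity gives $\tau_{1,n}^2\le\tau_n\tau_{2,n}$, and $\tau_{k,n}^2\le\tau_{2,n}^2\le\tau_n\tau_{4,n}$ for $k\ge2$. This settles $n=2$. For $n\ge3$, part (b) gives
$$\frac{\tau_{2,n}}{\tau_{n+1}}\le2,\qquad \frac{\tau_{4,n}}{\tau_{n+2}}\le\frac{35}{22},\qquad \frac{\tau_{4,n}}{\tau_{n+k}}\le\Big(1+\frac k3\Big)^2 .$$

(d) Integrating Euler's formula in $r$ shows that $5(k-1)\Lambda_{k,3}$ is at most the mean of $1/y$, which is $5$. Finally, $\Lambda_{2,3}\le0.1$ by (2.4). ∎

### 2.2 An identity for arc length

Since $|\omega|\le1$, the coefficient matrix of
$$\mathsf S(z,w)=\frac{1-\omega(z)\overline{\omega(w)}}{1-z\bar w}=\sum_{i,j\ge0}\mathsf S_{ij}z^i\bar w^j$$
is positive semidefinite, by Schur's criterion. So is that of the kernel $\mathsf S^+$ obtained by keeping only $i,j\ge1$. Explicitly,
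$$\mathsf S^+=\mathsf S-1-\bar b\,\omega(z)-b\,\overline{\omega(w)}-\beta^2.$$
Let $\mathsf B$ and $\mathsf B^+$ be the coefficient matrices of $X(z)\overline{X(w)}(\mathsf S-1)$ and $X(z)\overline{X(w)}\,\mathsf S^+$. Then $\mathsf B^+$ is positive semidefinite, and
$$\mathsf B_{ij}=\mathsf B^+_{ij}+\bar bA_i\bar X_j+bX_i\bar A_j+\beta^2X_i\bar X_j. \tag{2.5}$$
We measure the deviation of $K$ from a triangle by
$$N=\sum_{n\ge3}\tau_n\mathsf B^+_{nn}\ge0.$$
Since $\mathsf B^+_{33}=\mathsf S_{11}$, Lemma 1(b) gives
$$\mathsf S_{11}=1-\beta^2-|\mu_3|^2\le21.3N. \tag{2.6}$$

By definition, $\mathsf B_{ij}-\mathsf B_{i-1,j-1}=X_{i-1}\bar X_{j-1}-A_i\bar A_j$. Summation by parts and Lemma 1(a) yield
$$\sum_{n\ge2}\tau_{k,n}\mathsf B_{n+k,n}=\sum_{n\ge2}\Lambda_{k,n}\big(X_{n+k-1}\bar X_{n-1}-A_{n+k}\bar A_n\big)=\kappa_kg_k-\rho_k. \tag{2.7}$$
The series converge absolutely by (2.1).

First take $k=0$, so that $\kappa_0=\ell_*$ and $\mathsf B_{22}=-\beta^2$. By (2.5),
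$$\ell-\ell_*\le-N+0.135\beta^2+2\beta|\Sigma|,\qquad \Sigma=\sum_{n\ge4}n(n-3)\tau_n\,g_n\bar g_{n-2}. \tag{2.8}$$
Here $|\Sigma|\le(\ell-1)/5\le0.06$.

Next take $k\ge1$. We have $|\mathsf B_{k+2,2}|=\beta|A_{k+2}|\le\beta$ and
$$\sum_{n\ge3}\tau_n|A_n|^2\le\tfrac8{15}(\ell-1)\le0.16,\qquad \sum_{n\ge3}\tau_n|X_n|^2\le\tfrac15(\ell-1)\le0.06 .$$
For $n\geq3$, insert (2.5) in (2.7). Use Lemma 1(c), the bound $|\mathsf B^+_{ij}|^2\le\mathsf B^+_{ii}\mathsf B^+_{jj}$, and the Cauchy–Schwarz inequality. This gives
$$|\rho_k-\kappa_kg_k|\le C_k(N+0.26\beta)+\tau_{k,2}\beta. \tag{2.9}$$

Put $t=(\ell/\ell_*)^2$, and note that $1.66\le(\ell+\ell_*)/\ell_*^2\le1.9$. From (2.8) and (2.9) we obtain the following.

**Proposition 1.** *Every planar convex body satisfies*
$$t\le1-1.66N+0.23\beta+0.26\beta^2,$$
$$|\rho_1|\le1.42N+0.49\beta,\qquad |\rho_2+\kappa_2b/2|\le1.3N+0.44\beta .$$

If $N=\beta=0$, then $|\mu_3|=1$ by (2.6). In that case $\mu$ is carried by three equally spaced points, with equal masses because $\mu_1=0$. So $K$ is an equilateral triangle.

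**Remark.** In particular $|\partial K|\le2\pi\ell_*c\sqrt{1+\beta/2}$, with equality only for equilateral triangles. This complements the inequality $|\partial K|\le8c$ of Pólya and Schiffer [10], whose extremal set is a segment.

## 3 The Normalized Eigenvalue

### 3.1 Trial functions

Let $\Omega=\mathbb D\setminus K$, let $\lambda>0$, and put $a_n=\frac{n-\lambda}{n+\lambda}$. A trial function is built from two pieces of data:

* a function $\Pi=\sum_{n\ge1}\Pi_nz^n$, holomorphic near $\overline{\mathbb D}$;
* a function $\varphi=\operatorname{Re}\sum_{j\ge1}\varphi_je^{ij\theta}$ with $\sum j|\varphi_j|<\infty$.

Set $P_j=[\Pi\circ f]_j$ and $\gamma_j=\varphi_j-P_j-\bar P_{-j}$. Define a harmonic function $v$ outside $K$, and its coefficients $v_n$, by
$$v(f(re^{i\theta}))=\operatorname{Re}\sum_{j\ge1}\gamma_jr^{-j}e^{ij\theta},\qquad v(re^{i\theta})=\operatorname{Re}\sum_{n\ge1}v_nr^{-n}e^{in\theta}\qquad(r\ge1).$$
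The function $u=\operatorname{Re}\Pi+v$ has mean zero on $\partial\mathbb D$ and equals $\operatorname{Re}P_0+\varphi$ on $\partial K$. Green's identities give
$$\frac1\pi\int_\Omega|\nabla u|^2=\sum_{n\ge1} n(|\Pi_n|^2-|v_n|^2)+\sum_{j\ge1} j(|\varphi_j-P_j|^2-|P_j|^2),$$
$$\operatorname{Re}\sum_{n\ge1} n\Pi_n\bar v_n=\operatorname{Re}\sum_{j\ge1} jP_j\bar\gamma_j. \tag{3.1}$$
Identity (3.1) also holds when $\Pi$ and $v$ are chosen independently.

Combining the two identities and completing the square in $v_n$, we obtain
$$\frac1{2\pi}\Big(\int_\Omega|\nabla u|^2-\lambda\min_{C\in\mathbb R}\int_{\partial\Omega}(u+C)^2\Big)=\mathcal O+\mathcal I-\lambda m\mathcal M-\frac12\sum_{n\ge1}(n+\lambda)|v_n-a_n\Pi_n|^2, \tag{3.2}$$
where
$$\mathcal O=\sum_{n\ge1}na_n|\Pi_n|^2,\qquad \mathcal I=\sum_{j\ge1}j\operatorname{Re}\big(\tfrac12|\varphi_j|^2-2P_j\bar\varphi_j+|P_j|^2+P_jP_{-j}\big),$$
$$\mathcal M=\mathbb E\varphi^2-(\mathbb E\varphi)^2+\frac{(\operatorname{Re}P_0+\mathbb E\varphi)^2}{1+m}\ge0.$$
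By the variational principle,
$$\mathcal O+\mathcal I-s\mathcal M\ge0\qquad\text{whenever }\lambda\le\lambda(K)\text{ and }s\le\lambda m. \tag{3.3}$$

Suppose also that $0\le s\le1/5$, and put
$$Z=\frac{1-\lambda}{1+\lambda}\,\frac{\ell_*^2}{m^2},\qquad Z_s=\frac{1+s}{1-s}.$$
Choose $|\xi|=1$ with $\xi^2b=-\beta$, and take $\Pi=\xi z/c$ and $\varphi=\frac2{1-s}\operatorname{Re}(\xi e^{i\theta})$. Then (3.3) gives
$$Zt\ge Z_s+\beta+\frac{2s}{(1-s)^2}\big(\operatorname{Re}(\xi^2p_2)-2|p_1|^2\big).$$
Proposition 1 and $\kappa_2\geq0.9$ give $\operatorname{Re}(\xi^2p_2)\ge-1.3N$. Since $|\rho_1|\le\ell-1$, we also have
$$2|p_1|^2\le0.356|\rho_1|\le0.51N+0.18\beta.$$
Now $Z_s\le\frac32$ and $\frac{2s}{(1-s)^2}\le\frac5{12}Z_s$, so $Zt/Z_s\ge1-0.76N+0.59\beta$. Subtracting the bound for $t$ in Proposition 1 proves the next statement.

**Proposition 2.** *If $0<\lambda\le\lambda(K)$ and $0\le s\le\min(\lambda m,1/5)$, then*
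$$(Z/Z_s-1)\,t\ge0.9N+0.36\beta-0.26\beta^2\ge0 .$$
*In particular, $\lambda(K)<1$.*

### 3.2 The triangle case

In this subsection and the next we fix
$$m\le\tfrac15,\qquad T=T_m,\qquad \lambda=\lambda(T),\qquad s=\lambda m,\qquad c_*=m/\ell_*.$$
Then $s\le1/5$, $c_*^2\le1/32$, and $T\subset\{|z|<1/4\}$.

**Symmetry of the eigenfunctions.** Let $u\in H^1(\mathbb D\setminus T)$ be invariant under rotation by $2\pi/3$, with mean zero on $\partial\mathbb D$. Let $\mathcal D$ be its Dirichlet integral, and let $\bar u$ be the mean of $u\circ f_*$ on the unit circle. Separation of variables in the disjoint annuli $\{\frac12<|z|<1\}$ and $f_*(\{1<|\zeta|<2\})$ gives
$$\int_{\partial\mathbb D}u^2+\int_0^{2\pi}(u\circ f_*-\bar u)^2d\theta\le\frac{65}{189}\,\mathcal D .$$

The Green function $\mathcal G=\log|f_*^{-1}|$ is an average of the functions $\frac13\log|z^3-y^3|-\log c_*$ with $y\in T$. So on $\partial\mathbb D$ we have $\mathcal G\le\log(1.01/c_*)$ and $|\partial_r\mathcal G-1|\le1/63$. From
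$$2\pi\bar u=\int_{\partial\mathbb D}u\,\partial_r\mathcal G-\int_{\mathbb D\setminus T}\nabla u\cdot\nabla\mathcal G$$
we get $2\pi\bar u^2\le\big(0.01+\sqrt{\log(1.01/c_*)}\big)^2\mathcal D$.

Since $|f_*'|\le2^{2/3}c_*$, the integral of $u^2$ over the whole boundary is at most $(0.35+0.5)\mathcal D$. As $\lambda<1$, no eigenfunction for $\lambda$ is invariant under the rotation.

The eigenspace therefore contains the two-dimensional representation of the dihedral group. That is, there is a complex eigenfunction $U$ with
$$U(e^{2\pi i/3}z)=e^{2\pi i/3}U(z),\qquad U(\bar z)=\overline{U(z)}.$$
Split $U$ into a function harmonic in $\mathbb D$ and a function harmonic outside $T$ that vanishes at infinity. Symmetry excludes logarithmic and constant terms.

For $|\xi|=1$, the eigenfunction $\operatorname{Re}(\xi U)$ then has data $\Pi(z)=\Phi^\xi(z/c_*)$ and $\varphi^\xi=\operatorname{Re}(\xi\phi)$, where
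$$\Phi^\xi(\zeta)=\xi\sum_{n\equiv1\,(3)}e_n\zeta^n+\bar\xi\sum_{n\equiv2\,(3)}e_n\zeta^n=:\xi e_1\zeta+H^\xi(\zeta),\qquad \phi=e^{i\theta}\Big(\alpha+\sum_{k\in I}\psi_ke^{ik\theta}\Big).$$
The numbers $e_n,\alpha,\psi_k$ are real. We estimate them by taking $\xi=1$ and writing $h_j=[H^1\circ F_*]_j$.

The boundary condition on $\partial\mathbb D$ says that $v_n=a_n\Pi_n$. Applying (3.1) to $z^n$ and $v$ gives
$$na_ne_n=c_*^{2n}\sum_{j=1}^nj[F_*^n]_j\gamma_j. \tag{3.4}$$
In particular $Ze_1=\gamma_1$ and $a_2e_2=c_*^4\gamma_2$.

The boundary condition on $\partial T$ is $-\partial_r(U\circ f_*)=s\,p_*\phi$. Its Fourier coefficients read
$$(1-s)\alpha=2e_1+2h_1-s\sum_{k\in I}q_k\psi_k, \tag{3.5}$$
$$|k+1|\psi_k=2|k+1|h_{|k+1|}-sq_k\alpha+s\psi_k-s\sum_{l\in I\setminus\{k\}}q_{k-l}\psi_l. \tag{3.6}$$

**First bounds.** Let $M=\sup j|\gamma_j|$ and $\Psi=\sup|k+1||\psi_k|$. Both are finite by (3.6) and the Lipschitz continuity of $F_*$. By (3.4),
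$$2|e_2|\le3c_*^4M,\qquad n|e_n|\le\tfrac53M(Rc_*^2)^n\quad(n\ge4).$$
Hence $|jh_j|\le\ell_*\max_{|\zeta|\le R}|(H^1)'|\le M/200$ for all $j\in\mathbb Z$. Equations (3.5) and (3.6), with (2.2), give
$$\Psi\le\frac M{80}+\frac{|\alpha|}{16},\qquad |(1-s)\alpha-2e_1|\le\frac M{100}+\frac\Psi{20}.$$
It follows that $\big|\alpha-\frac{2e_1}{1-s}\big|\le0.01|e_1|+0.014M$. By the definition of $\gamma_j$,
$$|\gamma_1|\le1.51|e_1|+0.024M,\qquad j|\gamma_j|\le0.83|e_1|+0.024M\quad(j\ge2).$$
So $M\le1.55|e_1|$. In particular $e_1\ne0$, and we normalize $e_1=1$. Then $\alpha\ge1.96$ and $2|\gamma_2|<1$, and (3.4) yields
$$2|e_2|\le3c_*^4,\qquad n|e_n|\le3(Rc_*^2)^n\quad(n\ge4). \tag{3.7}$$
Also $Z\le1.55$, which gives $\lambda\ge0.9$ and $s\ge c_*$.

On Laurent series in $\zeta$ we use the submultiplicative norm
$$\|h\|=\sum_{j\in\mathbb Z}|[h]_j|\max(2^j,3^j).$$
We have $\|F_*\|\le3.1$, and (3.7) gives
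$$\sum_{n\ge2}|e_n|\,3.1^n\le15c_*^4,\qquad \sum_{n\ge2}|e_n|\,4.1^n\le0.0255. \tag{3.8}$$

**The sign of $\psi_k$.** Put $y_k=-|k+1|\psi_k/(s\alpha q_k)$. Then (3.6) becomes
$$y_k=1+r_k+\frac{s\,y_k}{|k+1|}-s\sum_{l\in I\setminus\{k\}}\frac{q_lq_{k-l}}{q_k|l+1|}\,y_l,\qquad r_k=-\frac{2|k+1|h_{|k+1|}}{s\alpha q_k}.$$
Since $|h_j|\le15c_*^43^{-j}$ for $j>0$ and $q_k\ge9/(4k^2)$, we have $|r_k|\le27c_*^4/(s\alpha)\le0.08$.

By (2.3), this system has a bounded solution, with $|y_k|\le1.08/0.7$. It coincides with ours, because (3.6) has only one bounded solution $\psi$, by contraction. Thus
$$\Big(1-\frac s{|k+1|}\Big)y_k\ge0.92-0.31>0.$$
Using this positivity in the equation gives $y_k\le1.08/0.9=1.2$.

Equation (3.5) now reads $(1-s')\alpha=2(1+h_1)$ with $s\le s'\le s+0.003$. Moreover,
$$|h_1|+|h_{-1}|\le\tfrac23|e_2|+\sum_{n\ge4}|e_n|R^n\le0.001,\qquad Z=\gamma_1=\frac{1+s'}{1-s'}(1+h_1)-h_{-1}.$$
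Together with Proposition 2, this proves the following.

**Proposition 3.** *For $m\le1/5$ and $\lambda=\lambda(T_m)$ we have $Z_s\le Z\le1.008Z_s$. Moreover $\phi=\alpha e^{i\theta}(1+\chi)$, where $\alpha\le2.512$ and*
$$\chi=\sum_{k\in I}\chi_ke^{ik\theta},\qquad -\frac{0.24\,q_k}{|k+1|}\le\chi_k\le0 .$$

### 3.3 Comparison with the triangle

Let $K\in\mathcal K$ have perimeter $2\pi m$, and suppose that $\lambda(K)\ge\lambda(T)$. Rotate $K$ so that $\mu_3\ge0$, and put $\delta=1-\mu_3$. We shall show that $N=\beta=x=0$.

**Localization.** Propositions 2 and 3 give
$$0.9N+0.36\beta-0.26\beta^2\le0.008t.$$
Since $t\le1.32$ and $\beta\le1$, we first get $\beta\le0.11$. Proposition 1 then gives $t\le1.03$, so $0.9N+0.33\beta\le0.00824$. With (2.6), we conclude that
$$N+\frac\beta3\le0.0092,\quad \beta\le\frac1{40},\quad t\le1.006,\quad \mu_3\ge0.89,\quad \delta\le11.3N+0.53\beta^2 .$$
We use two consequences without further mention. They are $\beta N\le N/40$ and, for $a,a'\ge0$,
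$$(aN+a'\beta)^2\le0.0092\max(a^2,6aa')\,N+a'^2\beta^2.$$

**Coefficient estimates.** Integrating $|z^j-1-j(z-1)|\le\binom j2|z-1|^2$ with $z=\eta^3$ gives
$$|1-\mu_{3j}|\le j^2\delta. \tag{3.9}$$
For $j\ge2$, positivity of $\mathsf S$ gives
$$|\omega_j\bar\omega_1+\omega_{j-1}\bar\omega_0|=|\mathsf S_{j1}|\le\sqrt{\mathsf S_{11}\mathsf S_{jj}}\le\mathsf S_{11}.$$
Also $|\omega_{j-1}|\le\mu_3$, by Parseval's identity. Hence every coefficient of $\omega+w$ is bounded by $\varepsilon:=24N+\beta$.

Let $d=g-g_*=\sum d_nw^n$. By (2.1) and Cauchy–Schwarz, $\sum_{j\le n}|X_j|\le n/2$. The identity $A+wX=(\omega+w)X$ therefore gives
$$|nd_n-(n-4)d_{n-3}|\le n\varepsilon/2.$$
Starting from $|d_2|=\beta/2$ and $|d_3|=\delta/3$, induction yields
$$|d_n|\le n\varepsilon/8\qquad(n\ge3). \tag{3.10}$$
With (2.9), this implies
$$|p_k|\le|k|(4N+\beta/2)\qquad(3\nmid k). \tag{3.11}$$

We can now improve (2.8). Lemma 1(b) gives $0\le\frac15-n(n-3)\tau_n\le\frac4{(n+1)(n+2)}$. For $n\ge5$, one of $n$ and $n-2$ is at least $4$ and not divisible by $3$, so $|g_ng_{n-2}|\le\frac{n\varepsilon}{8(n-2)}$. Treating $n=4$ separately,
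$$|\Sigma|\le\frac{|\rho_2-g_2|}5+\frac\beta{60}+\frac\varepsilon2\sum_{n\ge5}n^{-2}\le3N+0.23\beta .$$
Therefore
$$\ell-\ell_*\le-0.85N+0.6\beta^2,\qquad t-1\le-1.4N+1.14\beta^2. \tag{3.12}$$

Next let $G=F-F_*$, and let $G^\circ$ be its part with exponents $\equiv1\pmod3$. With $w=1/\zeta$, (3.10) gives $\|d\|\le3N+\beta/4$. Since $G'=d(2g_*+d)$ and $\|g_*\|\le1.044$,
$$\|G\|\le\|G'\|+\beta/4\le6.4N+0.8\beta. \tag{3.13}$$
We can also write $G'=F_*'(e^\Xi-1)$ with $\Xi=2\log(1+d/g_*)$. Here $\|F_*'\|\le1.09$, and $\|e^\Xi-1-\Xi\|\le2.3\|d\|^2$ because $\|1/g_*\|\le1.046$. By (3.9), the part of $\Xi$ with exponents divisible by $3$ has norm at most $\frac23\delta\sum j8^{-j}\le0.11\delta$. Hence
$$\|G^\circ\|\le0.12\delta+2.6\|d\|^2\le1.58N+0.23\beta^2. \tag{3.14}$$

**Transplantation.** For $|\xi|=1$, apply (3.3) to $K$ with the data
$$\Pi(z)=\Phi^\xi\Big(\frac{z-x}c\Big)-\Phi^\xi\Big(-\frac xc\Big),\qquad \varphi=\varphi^\xi .$$
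These are admissible by (3.7) and Proposition 3. When $K=T$ they produce the eigenfunction $\operatorname{Re}(\xi U)$, and (3.2) gives $\mathcal O+\mathcal I-s\mathcal M=0$.

Let $\mathrm I$, $\mathrm{II}$, $\mathrm{III}$ be the increments of $\mathcal O$, $\mathcal I$, $s\mathcal M$ from $T$ to $K$. Let $\langle\cdot\rangle$ be the mean over $\xi$ with density $1-10\operatorname{Re}(\xi^2b)$, which is positive. Then
$$\langle\mathrm I\rangle+\langle\mathrm{II}\rangle-\langle\mathrm{III}\rangle\ge0. \tag{3.15}$$
The density favors the lower branch of the double eigenvalue. For $y\in\mathbb C$,
$$\langle\operatorname{Re}(\xi^2y)\rangle=-5\operatorname{Re}(\bar by),\qquad \tfrac7{16}|y|^2\le\langle(\operatorname{Re}\xi y)^2\rangle\le\tfrac9{16}|y|^2. \tag{3.16}$$

**The term I.** For $x=0$ we have $\mathcal O=\sum na_ne_n^2c_*^{-2n}t^n$. By (3.7), its derivative in $t$ lies in $[Z,Z+0.01]\subset[1+2s,1.522]$ for $t\le1.006$. By (3.12), the change of scale contributes at most $-(1.4+2.8s)N+1.74\beta^2$.

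For the translation, let $B(z)=H^\xi(z/c)=\sum B_nz^n$. Since $c_*^2/c\le0.1774$, we have
$$2|B_2|\le0.096,\qquad n|B_n|\le3\cdot4^{-n}\ \ (n\ge4),\qquad a_1/c\le0.27 .$$
Write $|h|_a^2=\sum_{n\ge1}na_n|[h]_n|^2$, which is at most $\frac1\pi\int_{\mathbb D}|h'|^2$. Then
$$\mathcal O=\frac{a_1}{c^2}+\frac{2a_1}c\operatorname{Re}\big(\bar\xi B'(-x)\big)+|B(\cdot-x)|_a^2 .$$
Summing the series gives $|B|_a\le0.07$, $|B'|_a\le0.1$ and $\max_{\overline{\mathbb D}}|B'''|\le0.13$. It also gives, for $|x|\le1$ and $i=0,1,2$,
$$|B^{(i)}(\cdot-x)|_a^2\le\frac1\pi\int_{|z|<2}|B^{(i+1)}|^2\le0.09.$$
So the Taylor expansion of $\mathcal O$ in $x$ has linear term bounded by $0.07|x|$ and remainder bounded by $0.22|x|^2$.

The unweighted mean of $\mathcal O$ over $\xi$ is invariant under $x\mapsto e^{2\pi i/3}x$. The linear term therefore has unweighted mean zero, and
$$\langle\mathrm I\rangle\le-(1.4+2.8s)N+1.74\beta^2+0.7\beta|x|+0.22|x|^2. \tag{3.17}$$

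**The term II.** From now on let $h=H^\xi\circ F=\sum h_j\zeta^j$. Up to a constant, $\mathcal I=\operatorname{Re}(\xi^2b)+\mathcal R_\xi(F)$, where
$$\mathcal R_\xi(F)=\operatorname{Re}\Big(\xi h_{-1}+2\bar\xi h_1+\sum_{j\ge1}jh_j\big(-2\bar\varphi^\xi_j+\bar h_j+\xi[F]_{-j}+h_{-j}\big)\Big).$$
By Proposition 3, the terms linear in $h$ that do not contain $[F]_{-j}$ are bounded by $2\|h\|$. Since $j\le(3/2)^j$, the others are bounded by $\|h\|(\|F-\zeta\|+\|h\|)$.

Along a line $F_*+r\tilde G$, with $r$ real and $\|\tilde G\|=1$, the function $h$ is a power series in $r$. By (3.8), the norms of its coefficients sum to at most $0.0255$. So $\mathcal R_\xi$ is a power series in $r$ whose coefficients have absolute sum at most $0.0255(2+1.1+0.0255)<0.08$. It follows that
$$\mathcal R_\xi(F)-\mathcal R_\xi(F_*)\le L_\xi(G)+0.08\|G\|^2,$$
where $L_\xi$ is real-linear of norm at most $0.08$. Since $[H^\xi\circ F_*]_0=0$, it also follows that $|h_0|\le0.0255\|G\|$.

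The unweighted mean of $\mathcal R_\xi$ is invariant under $F\mapsto e^{-2\pi i/3}F(e^{2\pi i/3}\,\cdot)$. Hence $L_\xi(G)$ and $L_\xi(G^\circ)$ have the same unweighted mean. By (3.13), (3.14) and (3.16),
$$\langle\mathrm{II}\rangle\le-5\beta^2+0.08\big(\|G^\circ\|+10\beta\|G\|+\|G\|^2\big)\le0.29N-4.28\beta^2. \tag{3.18}$$

**The term III.** Put $S=s\alpha^2/2\le3.16s$ and $W=|1+\chi|^2-|1+\chi(0)|^2$. Then
$$\mathrm{III}=S(\mathbb E-\mathbb E_*)W+S\operatorname{Re}\big(\xi^2\,\mathbb E[e^{2i\theta}(1+\chi)^2]\big)-s(\mathbb E\varphi)^2+\frac s{1+m}(\operatorname{Re}P_0+\mathbb E\varphi)^2. \tag{3.19}$$

Consider the first summand. Since $\chi_k\le0$ and $\sum|\chi_k|\le0.06$, we have $0\le W\le0.24$. Moreover,
$$W=\sum_{k\in I,\,k>0}W_k(1-\cos k\theta),\qquad \sum k|W_k|\le2(1.06)\sum|k\chi_k|\le0.55 .$$
Because $W\geq0$, the inequality $p\ge p_*(1+\log(p/p_*))$ gives
$$(\mathbb E-\mathbb E_*)W\ge\sum_{l\in I,\,l>0}\frac{2(1-\operatorname{Re}\mu_l)}l\,\mathbb E_*[W\cos l\theta]-\log\frac\ell{\ell_*}\;\mathbb E_*W .$$

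Fix a positive $k\in I$, and let $\nu_l=\mathbb E_*[(1-\cos k\theta)\cos l\theta]$ for positive $l\in I$. Convexity of $q$ gives $\nu_l\ge0$ for $l>k$. Also $\nu_l\ge-q_l$ for $l<k$, and $\nu_k\ge-q_k-\frac12$. Since $lq_l\le\frac34$, the negative terms of $\sum l\nu_l$ total at most $3k/4$ in absolute value. The same bound holds for the positive terms, because summation by parts gives
$$\sum_{l>0}l\nu_l=-\frac k2+\sum_{0<l<k}(k-l)q_l\le0 .$$
By (3.9), $0\le1-\operatorname{Re}\mu_l\le l^2\delta/9$. So $1-\cos k\theta$ contributes at most $k\delta/6$ in absolute value to the series above. With (3.12),
$$S(\mathbb E-\mathbb E_*)W\ge-S(0.092\delta+0.13\beta^2)\ge-3.3sN-0.114\beta^2 .$$

For the second summand of (3.19), Proposition 3, (2.2) and (3.11) give
$$\big|\mathbb E[e^{2i\theta}(1+\chi)^2]-p_2\big|\le0.51(4N+\beta/2).$$
Proposition 1 gives $\operatorname{Re}(\bar bp_2)\le1.3\beta N$. By (3.16), the weighted mean of this summand is at least
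$$-5S\beta(3.34N+0.255\beta)\ge-0.264N-0.806\beta^2.$$

For the last two summands, we have $P_0=\xi x/c-B(-x)+h_0$ and $|B(-x)|\le0.011|x|/c$. Also
$$|\mathbb E\phi|\le\alpha\big(|p_1|+0.24(4N+\beta/2)\big)\le6N+1.54\beta .$$
Put $\Theta=4.7N+1.2\beta$, which bounds $\frac34|\mathbb E\phi|+|h_0|$. By (3.16) and the triangle inequality,
$$\langle(\mathbb E\varphi)^2\rangle\le\Theta^2,\qquad \langle(\operatorname{Re}P_0+\mathbb E\varphi)^2\rangle\ge\Big(\frac{0.65|x|}c-\Theta\Big)_+^2\ge\frac{0.211|x|^2}{c^2}-\Theta^2 .$$
Finally, $\frac s{(1+m)c^2}\ge\frac\lambda{m(1+m)}\ge3.75$ and $2s\Theta^2\le0.125N+0.576\beta^2$. Altogether,
$$-\langle\mathrm{III}\rangle\le(0.39+3.3s)N+1.5\beta^2-0.79|x|^2. \tag{3.20}$$

### 3.4 The optimal hole

Insert (3.17), (3.18) and (3.20) in (3.15). Since $s\le1/5$, we obtain
$$0\le-0.6N-\beta^2+0.7\beta|x|-0.5|x|^2 .$$
The quadratic form in $(\beta,|x|)$ is negative definite, so $N=\beta=x=0$. Thus a hole with the perimeter of $T_m$ and with $\lambda(K)\ge\lambda(T_m)$ is a rotation of $T_m$. This proves our first theorem.

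**Theorem 1.** *Let $0<m\le1/5$. Every $K\in\mathcal K$ with $|\partial K|=2\pi m$ satisfies*
$$\lambda_1(\mathbb D\setminus K)\le\lambda_1(\mathbb D\setminus T_m),$$
*with equality if and only if $K$ is a rotation of $T_m$ about the origin.*

It remains to let the perimeter vary. For $m\le1/5$ and $\lambda=\lambda(T_m)$, Proposition 3 says that
$$1\le\frac{\ell_*^2}{m^2}\cdot\frac{1-\lambda}{1+\lambda}\cdot\frac{1-\lambda m}{1+\lambda m}\le1.008. \tag{3.21}$$
The middle expression decreases in $\lambda$, and it exceeds $1.01$ at $m=0.175$, $\lambda=0.935$. Hence $\lambda(T_{0.175})>0.935$ and
$$J(T_{0.175})>2\pi\cdot1.0986>6.90.$$

Now let $K\in\mathcal K$ satisfy $(1+m)\lambda(K)\ge1.098$. Since $\lambda(K)<1$, we have $m>0.098$. Suppose that $m\ge1/5$. Then $m\lambda(K)\ge0.183$, and Proposition 2 with $s=0.183$ gives
$$(1+m)\lambda(K)\le(1+m)\frac{1-1.129m^2}{1+1.129m^2}.$$
The right side decreases for $m\ge1/5$ and is below $1.097$ at $m=1/5$, a contradiction.

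By Theorem 1, maximizing $J$ on $\mathcal K$ therefore reduces to maximizing the continuous function $m\mapsto J(T_m)$ on $[0.098,0.2]$.

For an upper bound, write the left inequality of (3.21) with $s=\lambda m$ as
$$\mathcal F(\lambda,s):=\ell_*^2\lambda^2\frac{1-\lambda}{1+\lambda}-s^2\frac{1+s}{1-s}\ge0 .$$
On $[0.9,1]\times[0,0.2]$, the function $\mathcal F$ decreases in $s$. Its restriction to the line $\lambda+s=1.0997$ has second derivative at most $-3$. At $s=0.164$ this restriction is below $-10^{-4}$ and has slope less than $0.02$ in absolute value. So it is negative throughout, and $J(T_m)=2\pi(\lambda+s)<2\pi\cdot1.0997<6.91$. We arrive at the main result.

**Theorem 2.** *The functional $K\mapsto\lambda_1(\mathbb D\setminus K)\,|\partial(\mathbb D\setminus K)|$ attains its maximum among all convex holes $K\in\mathcal K$. Every maximizer is an equilateral triangle centered at the origin, of perimeter less than $2\pi/5$. The maximum lies strictly between $6.90$ and $6.91$.*

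## 4 Numerical Values and Discussion

The table compares the concentric circular hole with the triangle of the same perimeter. The values for the circle come from the explicit formula recalled in [12]. The intervals for the triangle follow from (3.21).

| $m$ | $J$ for the circular hole | $J(T_m)$ |
|---|---|---|
| $0.08$ | $6.6849$ | $(6.706,\ 6.707)$ |
| $0.146721$ | $6.8064$ | $(6.888,\ 6.892)$ |
| $0.175$ | $6.7827$ | $(6.903,\ 6.908)$ |

The proof shows why the triangle wins. To leading order, a small centered hole lowers the eigenvalue by $2c^2(1+\beta)$. At fixed perimeter the circle has the largest capacity $c$. A segment has the smallest, but its anisotropy $\beta=1$ costs more than it gains. By Proposition 1, the equilateral triangle minimizes the product.

Two points remain open. We have not proved that the optimal size in Theorem 2 is unique. We have also not determined the best hole of each prescribed perimeter above $2\pi/5$. The threshold $m\le1/5$ was chosen because it suffices for Theorem 2, but some threshold is necessary, since $T_m$ does not fit in the disk once $2\pi m\ge3\sqrt3$.
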